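\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\inte}{int}

\title{Zero-Sum Deterministic Impulse Games with Proportional versus Fixed-plus-Proportional Costs:\\ A Criterion for the Existence of the Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
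\maketitle

\begin{abstract}
We consider an infinite horizon zero-sum deterministic game in which both players use impulses. The drift and the running gain are bounded and Lipschitz, the maximizer pays a coercive sublinear (proportional) cost, and each impulse of the minimizer costs at least a fixed amount. For proportional costs, El Asri, Lalioui and Mazid introduced a Hamilton-Jacobi-Bellman-Isaacs (HJBI) quasi-variational inequality (QVI) with a gradient constraint, and stated that it has a unique viscosity solution, which is the value of the game. We show that this conclusion needs further hypotheses, and we prove it in two cases: under a strict triangle inequality between the two costs, and under strict economies of scale for the minimizer together with a condition at infinity. Both cases allow cycles of impulses with zero net cost. When the minimizer pays a fixed cost plus a coercive sublinear one, the value exists for every running gain that oscillates slowly at infinity, and it exists for all data if and only if an explicit inclusion of normal cones holds.
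\end{abstract}

\section{Introduction}

The study of zero-sum differential games goes back to R. Isaacs \cite{I65}. Since the work of L.C. Evans and P.E. Souganidis \cite{ES84}, the usual way to obtain a value is to show that the lower and upper value functions of R.J. Elliott and N.J. Kalton \cite{EK72} are viscosity solutions of the same equation, and then to prove a comparison theorem. For impulse controls the equation is a quasi-variational inequality, see A. Bensoussan and J.L. Lions \cite{BL84}, G. Barles \cite{B85} and, for games, J. Yong \cite{Y94}.

Here both players act by impulses. The state starts from $y_x(0^-)=x\in\R^n$ and obeys
\begin{equation}\label{state}
y_x(t)=x+\int_0^t b(y_x(s))\,ds+\sum_{\tau_m\le t}\xi_m\prod_{k}\mathbf 1_{\{\tau_m\ne\rho_k\}}+\sum_{\rho_k\le t}\eta_k .
\end{equation}
The maximizer chooses $\bu=(\tau_m,\xi_m)_m$ with $\xi_m\in U$. The minimizer chooses $\bv=(\rho_k,\eta_k)_k$ with $\eta_k\in V$, and has priority at common impulse times. The payoff is
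\begin{equation}\label{payoff}
J(x;\bu,\bv)=\int_0^\infty e^{-\lambda t}f(y_x(t))\,dt-\sum_m e^{-\lambda\tau_m}c(\xi_m)\prod_k\mathbf 1_{\{\tau_m\ne\rho_k\}}+\sum_k e^{-\lambda\rho_k}\chi(\eta_k).
\end{equation}

The difficulty in such games is that the players may undo each other's impulses indefinitely while their payments cancel. For diffusions in finite horizon, A. Cosso \cite{C13} obtained a value under an inequality which makes one cost dominate the other; related models are treated in \cite{EM17,EL21}. More recently, M. Perninge \cite{P24,P25} allowed state-dependent costs under a no-free-loop condition: the net cost of every almost closed cycle of impulses stays away from zero. This condition excludes proportional costs, for which one small impulse is already an almost closed and almost free cycle.

The work closest to ours is that of B. El Asri, H. Lalioui and S. Mazid \cite{ELM21}. They study \eqref{state}--\eqref{payoff} under the proportional property $c(k\xi)\le kc(\xi)$, $k>0$. Following G. Barles \cite{B94} and N. El Farouq \cite{El17}, they replace the obstacle of the maximizer by a constraint $\cF(Dw)\ge0$ on the gradient, which means that $Dw\cdot\xi\le c(\xi)$ for all $\xi\in U$. This leads to their \emph{new HJBI QVI}
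\begin{equation}\label{qvi}
\max\Bigl\{\min\bigl[\lambda w-Dw\cdot b-f,\ \cF(Dw)\bigr],\ w-\cH w\Bigr\}=0,
\end{equation}
where $\cH w(x)=\inf_{\eta\in V}[w(x+\eta)+\chi(\eta)]$. Their main result states that, with no relation between $c$ and $\chi$, the game has a value, which is the unique bounded continuous viscosity solution of \eqref{qvi}. That statement is not correct as it stands: Example \ref{ex1} satisfies its hypotheses and has a continuum of solutions.

Our purpose is to find out when the conclusion is true. We assume throughout that $b,f$ are bounded and Lipschitz, that $c$ is sublinear, lower semicontinuous and coercive on a convex cone, and that $\inf\chi>0$. We prove comparison for bounded semicontinuous sub- and supersolutions, and hence uniqueness and the existence of the value, in two cases (Theorem \ref{comparison} and Corollary \ref{value}). In the first, the two costs satisfy a strict triangle inequality and nothing more is asked of $b$ and $f$. In the second, $\chi$ has strict economies of scale, the data satisfy a condition at infinity, and the two costs are unrelated. We do not assume that $\chi$ is subadditive.

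Our main result (Theorem \ref{criterion}) concerns the standard cost $\chi=\chi_0+\ell$, where $\chi_0>0$ and $\ell$ has the same properties as $c$. Put
\begin{equation}\label{KQ}
K=\{p:\ p\cdot\xi\le c(\xi)\ \ \forall\xi\in U\},\qquad Q=\{p:\ -p\cdot\eta\le\ell(\eta)\ \ \forall\eta\in V\},
\end{equation}
and let $N_K(p)$, $N_Q(p)$ be the normal cones at $p$. Then the game has a value for all $(b,f,\lambda)$ if and only if \eqref{qvi} has a unique bounded continuous solution for all $(b,f,\lambda)$, and this happens if and only if
\begin{equation}\label{normal}
N_Q(p)\subset N_K(p)\qquad\text{for every }p\in\partial K\cap\partial Q.
\end{equation}
Even when \eqref{normal} fails, the value exists if $f$ oscillates slowly at infinity, for instance if it has a limit there. Free loops are no obstruction. Thus $c(\xi)=|\xi|$ and $\chi(\eta)=1+|\eta|/2$ on $\R^n$ satisfy \eqref{normal}, although an impulse of length $2$ and its reversal cost the same. For other forms of $\chi$ we only prove that our conditions are sufficient, and we do not treat the diffusions or the state-dependent costs of \cite{P24,P25}.

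In both comparison arguments the subsolution is moved in space before the variables are doubled. In the first it is translated by a small impulse of the maximizer. In the second it is dilated, which preserves the proportional cost and lowers the fixed one.

Section 2 contains the assumptions, the definitions and the first counterexample. Section 3 gives the dynamic programming principle, and Section 4 shows that both value functions solve \eqref{qvi}. Section 5 proves the comparison theorem. Section 6 proves that \eqref{normal} is necessary and sufficient.

\section{Assumptions and Setting of the Problem}

\subsection{Assumptions}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the supremum norm, $B_r(x)$ for an open ball and $\langle x\rangle=(1+|x|^2)^{1/2}$. The support function of a closed convex set $S$ is $\sigma_S(z)=\sup_{p\in S}p\cdot z$, and its normal cone at $p\in S$ is $N_S(p)=\{z:p\cdot z=\sigma_S(z)\}$.

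A pair $(U,c)$ is called a \emph{proportional cost} if $U\ne\{0\}$ is a convex cone containing $0$, the function $c:U\to[0,\infty)$ satisfies, for some $c_0>0$,
\[
c(\xi+\xi')\le c(\xi)+c(\xi'),\qquad c(k\xi)=kc(\xi)\quad(k\ge0),\qquad c(\xi)\ge c_0|\xi|,
\]
and its extension by $+\infty$ outside $U$ is lower semicontinuous. We always use this extension. On a cone, homogeneity is equivalent to the proportional property of \cite{ELM21}. The set $K$ in \eqref{KQ} is closed and convex, it contains $B_{c_0}(0)$, and $c=\sigma_K$ by \cite[Theorem 13.2]{R70}.

The following assumption \textbf{A1} is in force throughout.
\begin{itemize}
\item[{$[A_{b,f}]$}] We have $\lambda>0$, and $b:\R^n\to\R^n$, $f:\R^n\to\R$ are bounded, with Lipschitz constants $C_b$, $C_f$. Such a triple $(b,f,\lambda)$ is referred to as the \emph{data}.
\item[{$[A_{c,\chi}]$}] The pair $(U,c)$ is a proportional cost, $V\subset\R^n$ is nonempty, and $\chi:V\to\R$ satisfies $\chi_0:=\inf_V\chi>0$.
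\end{itemize}

To compare the two costs we introduce the subadditive function
\[
d(z)=\inf\Bigl\{c(\xi)+\sum_{i=1}^k\chi(\eta_i):\ k\ge0,\ \xi\in U,\ \eta_i\in V,\ \xi-\sum_{i=1}^k\eta_i=z\Bigr\}\in[0,\infty]
\]
and its bounded Lipschitz minorants $d_L(z)=\min\{L,\ \inf_{z'}[d(z')+L|z-z'|]\}$, $L>0$. One always has $d_L(\xi-\eta)\le d(\xi-\eta)\le c(\xi)+\chi(\eta)$. The next three assumptions are used only where stated.
\begin{itemize}
\item[\textbf{A2}] (Strict triangle inequality.) For all $L>0$ and $\xi\in U\setminus\{0\}$,
\[
\inf_{\eta\in V}\bigl[c(\xi)+\chi(\eta)-d_L(\xi-\eta)\bigr]>0 .
\]
\item[\textbf{A3}] (Strict economies of scale.) For all $k>1$,
\[
kV\subset V\qquad\text{and}\qquad\inf_{\eta\in V}\bigl[k\chi(\eta)-\chi(k\eta)\bigr]>0 .
\]
\item[\textbf{A4}] (Behavior at infinity.) At least one of the following holds.
\begin{itemize}
\item[(a)] $\sup_x\bigl(|b(kx)-b(x)|+|f(kx)-f(x)|\bigr)\to0$ as $k\downarrow1$.
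\item[(b)] The sublevel sets of $\chi$ are bounded, and $f$ \emph{oscillates slowly}: for each $z$, $f(x+z)-f(x)\to0$ as $|x|\to\infty$.
\end{itemize}
\end{itemize}

If the sublevel sets of $\chi$ are compact, the infimum in \textbf{A2} is attained. In that case \textbf{A2} follows from the pointwise inequality $d(\xi-\eta)<c(\xi)+\chi(\eta)$ for $\xi\in U\setminus\{0\}$, $\eta\in V$. Since $d(\xi-\eta)\le\chi(\eta-\xi)$ when $V=\R^n$, it also holds for every $\chi$ on $\R^n$ with Lipschitz constant less than $c_0$, in particular for a constant cost. Assumption \textbf{A3} holds on any cone if $\chi$ is a positive constant plus a function $\ell\geq 0$ with $\ell(k\eta)\le k\ell(\eta)$ for $k>1$. Assumption \textbf{A4}(a) holds if $b$ and $f$ have limits at infinity.

\subsection{The Impulse Game}

A control of the maximizer is an empty, finite or infinite sequence $\bu=(\tau_m,\xi_m)_m$ in $[0,\infty)\times U$. Its times are nondecreasing, only finitely many terms have their time in any bounded interval, and $\sum_me^{-\lambda\tau_m}c(\xi_m)<\infty$. Controls of the minimizer are defined in the same way with $(V,\chi)$. We denote the two sets of controls by $\mathcal U$, $\mathcal V$ and the empty control by $\emptyset$. Equation \eqref{state} then has a unique solution and \eqref{payoff} is finite.

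\begin{definition}[Strategies]
A map $\alpha:\mathcal V\to\mathcal U$ is non-anticipative if, for every $t\ge0$, controls with the same impulses in $[0,t]$ have images with the same impulses in $[0,t]$. These maps form the set $\mathcal A$. The set $\mathcal B$ of non-anticipative maps $\beta:\mathcal U\to\mathcal V$ is defined likewise.
\end{definition}

The lower and upper value functions are
\[
V^-(x)=\inf_{\beta\in\mathcal B}\sup_{\bu\in\mathcal U}J(x;\bu,\beta(\bu)),\qquad
V^+(x)=\sup_{\alpha\in\mathcal A}\inf_{\bv\in\mathcal V}J(x;\alpha(\bv),\bv),
\]
and the game has a value if $V^-=V^+$ on $\R^n$.

\subsection{The HJBI Quasi-Variational Inequality}

In \eqref{qvi} we take
\[
\cF(p)=\inf_{\xi\in U,\ |\xi|=1}\bigl[c(\xi)-p\cdot\xi\bigr].
\]
For $\kappa>0$, the inequality $\cF(p)\ge\kappa$ means that $B_\kappa(p)\subset K$. Hence $\{\cF\ge0\}=K$ and $\{\cF>0\}=\inte K$. Put $\cL(x,r,p)=\lambda r-p\cdot b(x)-f(x)$. Let $D^+w(x)$, respectively $D^-w(x)$, be the set of gradients $D\phi(x)$ of the $C^1$ functions $\phi$ for which $w-\phi$ has a local maximum, respectively minimum, at $x$. The usual definition of viscosity solutions then takes the following form.

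\begin{definition}[Viscosity solutions]
A bounded upper semicontinuous function $u$ is a subsolution of \eqref{qvi} if, whenever $p\in D^+u(x)$,
\[
u(x)\le\cH u(x),\qquad\text{and}\qquad \cL(x,u(x),p)\le0\ \text{ if }p\in\inte K .
\]
A bounded lower semicontinuous function $v$ is a supersolution if, whenever $q\in D^-v(x)$ and $v(x)<\cH v(x)$,
\[
q\in K\qquad\text{and}\qquad\cL(x,v(x),q)\ge0 .
\]
A solution is a bounded continuous function with both properties.
\end{definition}

\subsection{Preliminary Results}

We call a function $w$ \emph{stable} if $w\le\cH w$ and $w(x+\xi)\le w(x)+c(\xi)$ for all $x\in\R^n$, $\xi\in U$. This is equivalent to
\begin{equation}\label{stable}
w(x+z)-w(x)\le d(z)\qquad\text{for all }x,z .
\end{equation}
A stable function satisfies $D^-w(x)\subset K$ at every point, as one sees by using the impulses $t\xi$ with $t\downarrow0$. The operator $\cH$ is monotone and preserves moduli of continuity. We will also use that, for $|p|\le L$,
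\begin{equation}\label{Lest}
\bigl|\cL(x,r,p)-\cL(y,s,q)-\lambda(r-s)\bigr|\le(LC_b+C_f)|x-y|+\|b\|\,|p-q| .
\end{equation}

\begin{remark}
In \cite{ELM21} it is also assumed that $\inf_Uc>0$, and the infimum defining $\cF$ runs over all of $U$. However, the proof of \cite[Theorem 4]{ELM21} lets $k\to0$ in $c(k\xi)\le kc(\xi)$, which requires arbitrarily small impulses and forces $\inf_Uc=0$. Such impulses are really needed. If $\inf_Uc>0$, $b=0$ and the oscillation of $f/\lambda$ is less than $\min(\inf_Uc,\chi_0)$, then no first impulse is profitable and $V^\pm=f/\lambda<\cH(f/\lambda)$. This function violates the gradient constraint when $f$ is steep. For this reason we keep the proportional property, work on a cone and normalize $\cF$.
\end{remark}

Uniqueness can fail under either set of conventions.

\begin{example}\label{ex1}
Let $n=1$, $b=0$, $\lambda=1$, $U=[0,\infty)$, $c(\xi)=\xi$ and $V=(-\infty,0)$. With $h(x)=\min\{\max\{x,0\},3/2\}$, put
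\[
\chi(\eta)=\max\{1,h(|\eta|)\},\qquad f(x)=h(6x-6).
\]
Then $w_s=h(\cdot+s)$ solves \eqref{qvi} for every $s\in[0,1/4]$. Indeed $h(x)-h(x-t)\le h(t)$ for $t>0$, so $w_s$ is stable. If $x+s\ge1$, the impulse $\eta=-(x+s)$ gives $w_s(x)=\cH w_s(x)$. If $x+s<1$, then $w_s(x)\ge0=f(x)$. So $w_s$ is a supersolution. Next, $D^+w_s(x)$ meets $\inte K=(-\infty,1)$ only if $x+s<0$ or $x+s\ge3/2$, and there $w_s(x)=f(x)$. So $w_s$ is a subsolution.

Since $1\le\chi\le3/2$, the cost $\chi$ is strictly subadditive. If $U$ is replaced by $[1,\infty)$, all the hypotheses of \cite{ELM21} hold, and the operator $\inf_{\xi\ge1}(1-p)\xi$ used there has the sign of $\cF(p)=1-p$. The functions $w_s$ therefore contradict the comparison and uniqueness theorems of that paper.
\end{example}

\section{Dynamic Programming Principle and Continuity of the Value Functions}

The arguments of this section are standard \cite{ES84,ELM21}. We include them because our assumptions on the costs are different.

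\begin{proposition}\label{buc}
The functions $V^\pm$ are bounded by $\|f\|/\lambda$ and uniformly continuous.
\end{proposition}

\begin{proof}
The bound follows from $J(x;\bu,\emptyset)\le\|f\|/\lambda$ and $J(x;\emptyset,\bv)\ge-\|f\|/\lambda$. For any pair of controls, Gronwall's lemma gives $|y_x(t)-y_{x'}(t)|\le e^{C_bt}|x-x'|$. The impulse costs do not depend on the initial state, so
\[
|V^\pm(x)-V^\pm(x')|\le\int_0^\infty e^{-\lambda t}\min\bigl\{2\|f\|,\ C_fe^{C_bt}|x-x'|\bigr\}\,dt .
\]
The right side tends to $0$ with $|x-x'|$.
\end{proof}

Let $J_T$ be the part of \eqref{payoff} that accrues during $[0,T)$, and put
\[
I_T^w(x;\bu,\bv)=J_T(x;\bu,\bv)+e^{-\lambda T}w(y_x(T^-)).
\]

\begin{theorem}[Dynamic Programming Principle]
For $x\in\R^n$ and $T>0$,
\[
V^-(x)=\inf_{\beta}\sup_{\bu}I_T^{V^-}(x;\bu,\beta(\bu)),\qquad V^+(x)=\sup_\alpha\inf_{\bv}I_T^{V^+}(x;\alpha(\bv),\bv).
\]
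\end{theorem}

\begin{proof}
Let $\bu^T$ be the part of $\bu$ in $[T,\infty)$, shifted back by $T$. Then
\[
J(x;\bu,\bv)=J_T(x;\bu,\bv)+e^{-\lambda T}J(y_x(T^-);\bu^T,\bv^T).
\]
Fix $\eps>0$ and $\beta\in\mathcal B$, and choose for each $z$ a strategy $\beta_z$ which is $\eps$-optimal for $V^-(z)$. Playing $\beta(\bu)$ on $[0,T)$ and then $\beta_{y_x(T^-)}(\bu^T)$ is a non-anticipative strategy. Hence $V^-(x)\le\sup_\bu I_T^{V^-}(x;\bu,\beta(\bu))+\eps$.

Conversely, fix also $\bu$, and let $\bu\oplus\bu'$ be the control that follows $\bu$ on $[0,T)$ and then $\bu'$. The map $\bu'\mapsto\beta(\bu\oplus\bu')^T$ belongs to $\mathcal B$, and the play on $[0,T)$ does not depend on $\bu'$. Some $\bu'$ earns at least $V^-(y_x(T^-))-\eps$ against this map. Thus $\sup_{\tilde\bu}J(x;\tilde\bu,\beta(\tilde\bu))\ge I_T^{V^-}(x;\bu,\beta(\bu))-\eps$. This proves the first identity. The second follows by exchanging the roles of the players.
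\end{proof}

Constant maps are strategies. So for $w=V^-$ as well as $w=V^+$, and for every fixed $\bu_0\in\mathcal U$,
\begin{equation}\label{onesided}
\inf_{\bv}I_T^w(x;\bu_0,\bv)\le w(x)\le\sup_{\bu}I_T^w(x;\bu,\emptyset).
\end{equation}

\section{Viscosity Characterization}

\begin{lemma}\label{Vstable}
The functions $V^-$ and $V^+$ are stable.
\end{lemma}

\begin{proof}
Fix $\eta\in V$. Let $\bv^\eta$ be $\bv$ with an additional impulse $\eta$ at time $0$, and let $\bu^\circ$ be $\bu$ without its impulses at time $0$. By the priority rule,
\[
J(x;\bu,\bv^\eta)=\chi(\eta)+J(x+\eta;\bu^\circ,\bv).
\]
Associating with $\beta$ the strategy $\bu\mapsto\beta(\bu^\circ)^\eta$ gives $V^-(x)\le\chi(\eta)+V^-(x+\eta)$. Associating with $\alpha$ the strategy $\bv\mapsto\alpha(\bv^\eta)^\circ$ gives the same inequality for $V^+$. So $w\le\cH w$ for $w=V^\pm$.

Now fix $\xi\in U$, and let $\bu_0$ consist of $N$ impulses $\xi/N$ at distinct times in $[0,T)$. Suppose that $\bv$ has $j$ impulses in $[0,T)$, with total undiscounted cost $X\ge j\chi_0$. Then
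\[
I_T^w(x;\bu_0,\bv)\ge-\|f\|T-c(\xi)+e^{-\lambda T}\bigl[X+w(y_x(T^-))\bigr].
\]
If $X\ge2\|w\|$, the bracket is at least $w(x+\xi)$. Otherwise at most $j\le2\|w\|/\chi_0$ impulses of $\bu_0$ are cancelled. Using $w\le\cH w$ repeatedly, we see that the bracket is then at least $w(x+\theta\xi+h)$, where $|1-\theta|\le2\|w\|/(N\chi_0)$ and $|h|\le\|b\|T$. We insert these bounds in \eqref{onesided} and let $N\to\infty$, $T\to0$. This gives $w(x)\ge w(x+\xi)-c(\xi)$.
\end{proof}

\begin{theorem}\label{existence}
Under \textbf{A1}, both $V^-$ and $V^+$ are viscosity solutions of \eqref{qvi}.
\end{theorem}

\begin{proof}
Let $w=V^\pm$. By Lemma \ref{Vstable}, only the inequalities involving $\cL$ remain to be proved.

\emph{Supersolution.} Let $w(x)<\cH w(x)$ and let $\phi\in C^1$ touch $w$ from below at $x$. If $\bv$ has an impulse in $[0,T)$, then $w\le\cH w$ gives
\[
I_T^w(x;\emptyset,\bv)\ge-\|f\|T+e^{-\lambda T}\inf_{|h|\le\|b\|T}\cH w(x+h).
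\]
For small $T$ the right side, which does not depend on $\bv$, exceeds $w(x)$. So \eqref{onesided} yields $\phi(x)\ge I_T^w(x;\emptyset,\emptyset)\ge I_T^\phi(x;\emptyset,\emptyset)$. Dividing the difference by $T$ and letting $T\to0$, we get $\cL(x,w(x),D\phi(x))\ge0$.

\emph{Subsolution.} Let $\phi\in C^1$ touch $w$ from above at $x$, with $p=D\phi(x)\in\inte K$. Choose $r,\kappa>0$ such that $w\le\phi$ and $\cF(D\phi)\ge\kappa$ on $\overline B_{2r}(x)$, and let $\|b\|T\le r$. Consider any $\bu$ played against $\emptyset$. With sums over $\tau_m<T$, put
\[
\xi=\sum\xi_m,\quad S=\sum|\xi_m|,\quad X=\sum c(\xi_m),\quad s=\min(S,r),\quad h=\int_0^Tb(y_x(t))\,dt,
\]
and $\theta=s/S$ (with $\theta=1$ if $S=0$). On the ball we have $D\phi\cdot\xi\le X-\kappa S$. By stability,
\[
w(x+h+\xi)\le\phi(x+h+\theta\xi)+(1-\theta)X\le\phi(x+h)+X-\kappa s .
\]
On $[0,T)$ we have $|y_x(t)-x|\le S+\|b\|T$. As $b$ and $f$ are bounded and Lipschitz, their values at $y_x(t)$ and at $x$ differ by at most a constant times $s+T$. Therefore
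\[
I_T^w(x;\bu,\emptyset)\le w(x)-T\cL(x,w(x),p)+(CT-\kappa e^{-\lambda T})s+o(T),
\]
where $C$ and $o(T)$ do not depend on $\bu$. For small $T$ the coefficient of $s$ is negative, and \eqref{onesided} gives $\cL(x,w(x),p)\le0$.
\end{proof}

\section{Uniqueness of the Viscosity Solution}

We say that $(u,v)$ is a \emph{regular pair} if $u$ is a Lipschitz subsolution with $u\le\cH u$ everywhere and $v$ is a Lipschitz stable supersolution. We first reduce comparison to such pairs, starting with a variant of the usual sup- and inf-convolutions \cite{CIL92}.

\begin{lemma}\label{regular}
If a subsolution $u$ and a supersolution $v$ satisfy $\sup(u-v)>0$, then some regular pair satisfies the same inequality.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Choose $\gamma\in(0,1]$ with $\gamma C_b\le\lambda/2$, and put $\theta_j(z)=j(|z|^2+j^{-4/\gamma})^{\gamma/2}$. This function is $C^1$, Lipschitz and coercive, with $\theta_j(0)=1/j$ and $|z||D\theta_j(z)|\le\gamma\theta_j(z)$. Since $f$ is $\gamma$-H\"older continuous on $\R^n$, for large $j$ we have
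\begin{equation}\label{kernel}
C_b|x-y|\,|D\theta_j(x-y)|+|f(x)-f(y)|\le\lambda\theta_j(x-y)\qquad\text{for all }x,y .
\end{equation}
The functions
\[
u_j(x)=\max_y[u(y)-\theta_j(x-y)],\qquad v_j(x)=\min_y[v(y)+\theta_j(x-y)]
\]
are bounded and Lipschitz, and $u_j-v_j\ge u-v-2/j$.

Let $y$ realize $u_j(x)$. Then $D^+u(y)\ne\emptyset$, so $u(y)\le\cH u(y)$, and translation gives $u_j(x)\le\cH u_j(x)$. If $p\in D^+u_j(x)$, then $p=-D\theta_j(x-y)\in D^+u(y)$, and \eqref{kernel} gives $\cL(x,u_j(x),p)\le\cL(y,u(y),p)$. So $u_j$ is a subsolution.

Let $y$ realize $v_j(x)$. Since $\cH v_j(x)\le\cH v(y)+\theta_j(x-y)$, the inequality $v_j(x)<\cH v_j(x)$ implies $v(y)<\cH v(y)$. If $q\in D^-v_j(x)$, then $q=D\theta_j(x-y)\in D^-v(y)$ and $\cL(x,v_j(x),q)\ge\cL(y,v(y),q)$. So $v_j$ is a supersolution.

\textbf{Step 2.} It remains to find a stable Lipschitz supersolution below a given $L$-Lipschitz supersolution $v$. For $0\le\delta\le\chi_0/2$ put
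\[
v^\delta(x)=\inf\Bigl\{v\Bigl(x+\sum_{i=1}^k\eta_i\Bigr)+\sum_{i=1}^k(\chi(\eta_i)-\delta):\ k\ge0,\ \eta_i\in V\Bigr\}.
\]
These functions are bounded and $L$-Lipschitz. Only $k\le4\|v\|/\chi_0$ matters, so $v^\delta\to v^0$ uniformly as $\delta\to0$. We have $v^0=\min(v,\cH v^0)$. On the open set $\{v^0<\cH v^0\}$ it follows that $v^0=v<\cH v$. Hence $v^0$ is a supersolution, $v^0\le v$ and $v^0\le\cH v^0$.

Let $0<\eps<\delta/2$, and let $y=x+\sum\eta_i$ come from an $\eps$-optimal choice in $v^\delta(x)$. Adding one more impulse shows that $\cH v(y)-v(y)\ge\delta-\eps>\delta/2$. Thus $v<\cH v$ on $B_r(y)$ with $r=\delta/(4L)$, and $Dv\in K$ almost everywhere in this ball. By mollification, $v(y+\xi)\le v(y)+c(\xi)$ for $|\xi|<r$. Letting $\eps\to0$, we obtain $v^\delta(x+\xi)\le v^\delta(x)+c(\xi)$ for $|\xi|<r$. As $r$ does not depend on $x$ and $c$ is homogeneous, this holds for all $\xi\in U$. Letting $\delta\to0$ shows that $v^0$ is stable.
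\end{proof}

The next lemma says that a positive supremum is approached at points where the minimizer intervenes. Its proof uses the perturbation $\mu v+\alpha\langle\cdot\rangle$ of \cite[Lemma 4]{ELM21}.

\begin{lemma}\label{contact}
Let $v$ be a Lipschitz stable supersolution, and let $\Omega$ be $\R^n$ or an open ball. Let $w$ be bounded and Lipschitz on $\R^n$, and let $\kappa\ge0$ be such that
\[
\cL(x,w(x),p)\le\kappa\qquad\text{for }x\in\Omega,\ p\in D^+w(x)\cap\inte K .
\]
Assume that $m'=\sup_\Omega(w-v)>\kappa/\lambda$ and, if $\Omega$ is a ball, that $\max_{\partial\Omega}(w-v)<m'$. Then there are $y_i\in\Omega$ and $\eta_i\in V$ such that
\begin{equation}\label{seq}
(w-v)(y_i)\to m',\qquad v(y_i+\eta_i)+\chi(\eta_i)\le v(y_i)+1/i .
\end{equation}
\end{lemma}

\begin{proof}
Let $L$ be a Lipschitz constant of $w$. For $0<\eps<\min(1,c_0)$, let $(x,y)=(x_\eps,y_\eps)$ maximize
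\[
\Phi(x,y)=w(x)-(1-\eps)v(y)-\frac{|x-y|^2}{2\eps}-\eps^2\langle y\rangle
\]
on $\overline\Omega\times\overline\Omega$. From $\Phi(x,y)\ge\Phi(y,y)$ we get $|x-y|\le2L\eps$. Since $\liminf_{\eps\to0}\max\Phi\ge m'$, we have $(w-v)(y)\to m'$. In particular $x,y\in\Omega$ for small $\eps$. Then
\[
p=\frac{x-y}\eps\in D^+w(x),\qquad q=\frac{p-\eps^2y/\langle y\rangle}{1-\eps}\in D^-v(y)\subset K .
\]
We have $p=(1-\eps)q+\eps\,(\eps y/\langle y\rangle)$ with $\eps y/\langle y\rangle\in\inte K$, so $p\in\inte K$. Also $|p|\le L$ and $|p-q|=O(\eps)$. If $v(y)<\cH v(y)$, then \eqref{Lest} gives $\lambda(w(x)-v(y))\le\kappa+O(\eps)$, which is false for small $\eps$. So $v(y_\eps)=\cH v(y_\eps)$ for small $\eps$, and \eqref{seq} follows.
\end{proof}

We now show that a positive supremum of $u-v$ survives a small impulse of the maximizer. In the first step we leave the intervention set by an impulse, as in \cite{Y94} and \cite[Lemma 3]{ELM21}, but without using subadditivity of $\chi$.

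\begin{lemma}\label{ray}
Let $(u,v)$ be a regular pair with $m=\sup(u-v)>0$. Then there are arbitrarily small $\xi\in U\setminus\{0\}$ such that
\[
\sup_x\bigl[u(x+\xi)-c(\xi)-v(x)\bigr]=m .
\]
\end{lemma}

\begin{proof}
Let $L$ be a Lipschitz constant of $u$ and $v$. The function $W(z)=\sup_x[u(x+z)-v(x)]$ is bounded and Lipschitz, and $W\le m+c$ because $v$ is stable.

\textbf{Step 1.} Let $\underline v$ be the infimum of $\liminf v(a_i)$ over all maximizing sequences $(a_i)$ of $u-v$. Choose such a sequence with $\lim v(a_i)<\underline v+\chi_0$. We claim that
\begin{equation}\label{gap}
\liminf_i\,(\cH v-v)(a_i)>0 .
\end{equation}
Otherwise, along a subsequence, $v(a_i+\eta_i)+\chi(\eta_i)\le v(a_i)+o(1)$ for some $\eta_i\in V$. Since $u\le\cH u$, the sequence $(a_i+\eta_i)$ is again maximizing. But $\liminf v(a_i+\eta_i)<\underline v$, a contradiction.

\textbf{Step 2.} For $i\ge2$ put
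\[
\psi_i(z)=\Bigl(1-\frac1i\Bigr)\max_{p\in K}\Bigl[p\cdot z-\frac{|p|^2}{2i}\Bigr].
\]
The maximum is attained at the projection of $iz$ on $K$. So $\psi_i$ is $C^1$ and $D\psi_i\in(1-1/i)K\subset\inte K$. Moreover $\psi_i\ge0=\psi_i(0)$ and $\psi_i(z)\ge(c_0|z|-c_0^2)/2$. If $z_i\to z$, then $\liminf\psi_i(z_i)\ge\sigma_K(z)=c(z)$.

Let $(x_i,y_i)$ maximize $u(x)-v(y)-\psi_i(x-y)-|y-a_i|^2$, and put $z_i=x_i-y_i$. Comparing with the point $(a_i,a_i)$ gives
\begin{equation}\label{doubling}
W(z_i)\ge u(x_i)-v(y_i)\ge m-o(1)+\psi_i(z_i)+|y_i-a_i|^2 .
\end{equation}
So $(z_i)$ is bounded, and we may assume that $z_i\to\xi$. Passing to the limit and using $W\le m+c$, we find that $\xi\in U$, $W(\xi)=m+c(\xi)$ and $y_i-a_i\to0$.

By \eqref{gap}, $v(y_i)<\cH v(y_i)$ for large $i$. We also have
\[
p_i=D\psi_i(z_i)\in D^+u(x_i)\cap\inte K,\qquad p_i-2(y_i-a_i)\in D^-v(y_i),\qquad|p_i|\le L .
\]
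Subtracting the two viscosity inequalities and using \eqref{Lest} and \eqref{doubling}, we get $\lambda m\le(LC_b+C_f)|\xi|$ in the limit. Hence $\xi\ne0$.

\textbf{Step 3.} For $0<t\le1$, stability of $v$ gives
\[
W(t\xi)=\sup_x\bigl[u(x+\xi)-v(x+(1-t)\xi)\bigr]\ge W(\xi)-(1-t)c(\xi)=m+c(t\xi).
\]
So every $t\xi$ has the required property.
\end{proof}

\begin{theorem}[Comparison Theorem]\label{comparison}
Assume \textbf{A1}, and assume either \textbf{A2}, or \textbf{A3} and \textbf{A4}. If $u$ is a bounded upper semicontinuous subsolution of \eqref{qvi} and $v$ is a bounded lower semicontinuous supersolution, then $u\le v$ on $\R^n$.
\end{theorem}

\begin{proof}
Suppose that $m=\sup(u-v)>0$. By Lemma \ref{regular} we may assume that $(u,v)$ is a regular pair. Let $L>2\|v\|$ be a Lipschitz constant of $u$ and $v$.

\textbf{Case 1: A2 holds.} Take $\xi$ from Lemma \ref{ray} so small that $\kappa=(LC_b+C_f)|\xi|<\lambda m$, and put $w=u(\cdot+\xi)-c(\xi)$. By \eqref{Lest}, Lemma \ref{contact} applies with $\Omega=\R^n$ and $m'=m$. For the sequences in \eqref{seq},
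\[
v(y_i+\xi)\ge u(y_i+\xi)-m=v(y_i)+c(\xi)+o(1)\ge v(y_i+\eta_i)+\chi(\eta_i)+c(\xi)+o(1).
\]
On the other hand, \eqref{stable} and the choice of $L$ give $v(y_i+\xi)-v(y_i+\eta_i)\le d_L(\xi-\eta_i)$. This contradicts \textbf{A2}.

\textbf{Case 2: A3 and A4(a) hold.} For $k>1$ put $w_k(x)=u(kx)/k$. By \textbf{A3} and $u\le\cH u$, there is $\delta_k>0$ such that
\begin{equation}\label{strict}
w_k(x)\le w_k(x+\eta)+\chi(k\eta)/k\le w_k(x+\eta)+\chi(\eta)-\delta_k\qquad(x\in\R^n,\ \eta\in V).
\end{equation}
Since $D^+w_k(x)=D^+u(kx)$, the function $w_k$ satisfies the differential inequality of Lemma \ref{contact} on any $\Omega$, with
\[
\kappa_k=\lambda(1-1/k)\|u\|+\sup_{x\in\Omega}\bigl(L|b(kx)-b(x)|+|f(kx)-f(x)|\bigr).
\]
Take $\Omega=\R^n$ and $m_k=\sup_\Omega(w_k-v)$. As $k\downarrow1$ we have $\kappa_k\to0$ and $\liminf m_k\ge m$, so the lemma applies for some $k>1$. Then \eqref{seq} and \eqref{strict} give
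\begin{equation}\label{over}
\liminf_i\,(w_k-v)(y_i+\eta_i)\ge m_k+\delta_k ,
\end{equation}
which contradicts the definition of $m_k$.

\textbf{Case 3: A3 and A4(b) hold.} Choose $\rho>0$ such that $|\eta|\le\rho$ whenever $\chi(\eta)\le2\|v\|+1$. We first show that
\begin{equation}\label{infinity}
\limsup_{|a|\to\infty}\,(u-v)(a)\le0 .
\end{equation}
Let $0<\eps<\min(c_0,\chi_0/\rho)$. Let $x$ maximize $u-\eps\langle\cdot-a\rangle$ and let $y$ minimize $v+\eps\langle\cdot-a\rangle$. Then $u(a)\le u(x)$ and $v(a)\ge v(y)$, and $|x-a|$, $|y-a|$ are bounded independently of $a$. The quantity $v(y+\eta)+\chi(\eta)-v(y)$ is at least $\chi_0-\eps\rho$ if $|\eta|\le\rho$, and at least $1$ otherwise. So $v(y)<\cH v(y)$. Both test gradients have norm at most $\eps<c_0$, and therefore
\[
\lambda(u-v)(a)\le f(x)-f(y)+2\eps\|b\| .
\]
As $f$ is Lipschitz, the convergence in \textbf{A4}(b) is locally uniform in $z$. Letting $|a|\to\infty$ and then $\eps\to0$ proves \eqref{infinity}.

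Choose $R$ with $u-v\le m/4$ outside $B_R(0)$, and repeat Case 2 with $\Omega=B_{R+\rho}(0)$. As $k\downarrow1$, we have $\kappa_k\to0$ and $w_k\to u$ uniformly on $\overline\Omega$. For $k$ close to $1$ we thus have $m_k>3m/4>\kappa_k/\lambda$, and $w_k-v\le m/2$ on $\overline\Omega\setminus B_R(0)$. Lemma \ref{contact} applies, and for large $i$ its sequences satisfy $y_i\in B_R(0)$ and $|\eta_i|\le\rho$. So $y_i+\eta_i\in\Omega$, and \eqref{over} is again a contradiction.
\end{proof}

Theorems \ref{existence} and \ref{comparison} give the following.

\begin{corollary}\label{value}
Assume \textbf{A1}, and assume either \textbf{A2}, or \textbf{A3} and \textbf{A4}. Then $V^-=V^+$, and this function is the only bounded continuous viscosity solution of \eqref{qvi}.
\end{corollary}

\section{A Necessary and Sufficient Condition for the Existence of the Value}

\subsection{Bounds for the Value Functions without Drift}

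The following lemma allows us to separate $V^-$ from $V^+$.

\begin{lemma}\label{verification}
Let $b=0$ and $f=\lambda g$, and let $u,v:\R^n\to\R$ be bounded and stable.
\begin{itemize}
\item[(i)] Suppose that whenever $u(x)>g(x)$, some $\xi\in U$ satisfies $u(x+\xi)-c(\xi)\ge u(x)$ and $u(x+\xi)\le g(x+\xi)$. Then $V^+\ge u$.
\item[(ii)] Suppose that whenever $v(x)<g(x)$, some $\eta\in V$ satisfies $v(x+\eta)+\chi(\eta)\le v(x)$ and $v(x+\eta)\ge g(x+\eta)$. Then $V^-\le v$.
\end{itemize}
\end{lemma}

\begin{proof}
We prove (ii). Fix $\eps>0$ and a choice of $\eta$ at each point of $\{v<g\}$. Given $\bu$, let $t_0=0$ and let $t_1<t_2<\cdots$ be its distinct positive impulse times, followed by $+\infty$ if there are finitely many. The minimizer acts at time $s_j=t_j+2^{-j}\eps$ if $s_j<t_{j+1}$ and the current state lies in $\{v<g\}$, and then uses the chosen $\eta$. This rule is non-anticipative, and the players never act together. The state lies in $\{v\ge g\}$ except during a set of times of measure at most $2\eps$.

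The function $T\mapsto I_T^v$ does not increase at an impulse of either player. Between impulses its derivative is $\lambda e^{-\lambda T}(g-v)(y_x(T))$. Hence $I_T^v\le v(x)+2\eps\lambda\|g-v\|$ for all $T$. Since $\bu$ has finite discounted cost, this bound shows that the response does too, so the rule belongs to $\mathcal B$. Letting $T\to\infty$ and $\eps\to0$ gives $V^-(x)\le v(x)$. The priority rule played no part, so (i) follows by exchanging the players.
\end{proof}

\begin{remark}
In Example \ref{ex1}, the lemma applies to $u=w_{1/4}$, with impulses to the point $5/4$, and to $v=w_0$, with impulses to the point $0$. Thus $V^-(0)\le0<1/4\le V^+(0)$. That example satisfies \textbf{A4}(a), and $\chi(k\eta)\le k\chi(\eta)$ for $k>1$. So the strictness in \textbf{A3} cannot be removed from Corollary \ref{value}.
\end{remark}

\subsection{Fixed-plus-Proportional Costs}

From now on $\chi=\chi_0+\ell$, where $\chi_0>0$ and $(V,\ell)$ is a proportional cost. Then $\ell(\eta)=\sigma_Q(-\eta)$ and $0\in\inte(K\cap Q)$. The cost $\chi$ is strictly subadditive, has compact sublevel sets and satisfies \textbf{A3}.

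We recall from \cite[Corollary 16.4.1]{R70} that if the relative interiors of two closed convex sets $S,S'$ meet, then
\begin{equation}\label{infconv}
\sigma_{S\cap S'}(z)=\min\{\sigma_S(z_1)+\sigma_{S'}(z_2):\ z_1+z_2=z\}.
\end{equation}
Writing $\sigma=\sigma_{K\cap Q}$, we deduce that
\begin{equation}\label{dformula}
\chi_0+\sigma(z)=\min_{\xi-\eta=z}\bigl[c(\xi)+\chi(\eta)\bigr],\qquad d=\min(c,\ \chi_0+\sigma).
\end{equation}
In particular $d$ is lower semicontinuous and coercive.

\begin{proposition}\label{planar}
Let $n=2$ and suppose that \eqref{normal} fails. Then there are a bounded Lipschitz function $g$, periodic in one direction, and two bounded stable functions which satisfy the hypotheses of Lemma \ref{verification}(i) and (ii) respectively, the first being larger than the second at the origin.
\end{proposition}

The construction rests on an infinite chain of impulses. The maximizer moves the state from $j\omega$ into a disc $Y+j\omega$, and the minimizer moves it from there to $(j+1)\omega$ at the same cost.

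\begin{proof}
\textbf{Step 1: the chain.} Let $p\in\partial K\cap\partial Q$ with $N_Q(p)\not\subset N_K(p)$. The closed convex cone $\Sigma=N_{K\cap Q}(p)$ contains $N_Q(p)$ and $N_K(p)\ne\{0\}$, and $p\cdot z=\sigma(z)>0$ on $\Sigma\setminus\{0\}$. So $\Sigma$ is a sector of opening in $(0,\pi)$, and one of its edges, say $\R_+\zeta$, is not contained in $N_K(p)$. Choose $\bar\xi$ in the relative interior of $N_K(p)$, and normalize so that $p\cdot\zeta=p\cdot\bar\xi=1$. Choose $\nu$ with $\nu\cdot\zeta=0$ and $\nu\cdot z>0$ on $\Sigma\setminus\R_+\zeta$. Fix $r>0$ with $\overline B_r(\bar\xi+\zeta)\subset\inte\Sigma$. For $R\ge1$ put
\[
\omega=(R+\chi_0)\bar\xi-R\zeta,\qquad \bar y=(R+\chi_0+1)\bar\xi,\qquad Y=\overline B_r(\bar y).
\]
Then
\begin{equation}\label{flat}
p\cdot\omega=\chi_0,\qquad Y-\omega=\overline B_r(\bar\xi+R\zeta)\subset\inte\Sigma .
\end{equation}
We claim that if $R$ is large, then for all $y\in Y$ and $j\in\Z$:
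\begin{itemize}
\item[(a)] $c(y-j\omega)>p\cdot y$ if $j\ne0$;
\item[(b)] $\chi_0+\sigma(y-j\omega)>p\cdot y$ if $j\ne1$;
\item[(c)] if $z\in N_K(p)$ and $y-\omega-z\in N_Q(p)$, then $\bar y-z\in N_K(p)\setminus\{0\}$.
\end{itemize}
Both $c(y-j\omega)$ and $\sigma(y-j\omega)$ are at least $p\cdot y-j\chi_0$. This proves (a) for $j<0$ and (b) for $j\le0$. Since $\zeta\notin N_K(p)$ and $2\zeta-\bar\xi\notin\Sigma$, there are $q_1\in K$ and $q_2\in K\cap Q$ with
\[
q_1\cdot\zeta>1,\qquad q_2\cdot(2\zeta-\bar\xi)>1 .
\]
As $q_1\cdot\bar\xi\le1$ and $q_2\cdot\zeta\le1$, we have $q_i\cdot(\zeta-\bar\xi)>0$, and so $q_i\cdot\omega<0$ for large $R$ and $i=1,2$. Hence
\begin{align*}
c(y-j\omega)&\ge q_1\cdot(y-\omega)=R\,q_1\cdot\zeta+O(1)&&(j\ge1),\\
\sigma(y-j\omega)&\ge q_2\cdot(y-2\omega)=R\,q_2\cdot(2\zeta-\bar\xi)+O(1)&&(j\ge2),
\end{align*}
whereas $p\cdot y=R+O(1)$. This completes (a) and (b). In (c) we have $\nu\cdot z\le\nu\cdot(y-\omega)\le\nu\cdot\bar\xi+r|\nu|$. Since $\nu\cdot z>0$ on $N_K(p)\setminus\{0\}$, this bounds $|z|$ independently of $R$. Then (c) follows because $\bar\xi$ is in the relative interior of $N_K(p)$. We fix such an $R$.

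\textbf{Step 2: two stable functions.} Put $M=1+\max_{y\in Y}p\cdot y$ and
\[
u(x)=\max\Bigl\{-1,\ \sup_{j\in\Z,\,y\in Y}\bigl[p\cdot y-d(y-j\omega-x)\bigr]\Bigr\},\qquad
v(x)=\min\Bigl\{M,\ \inf_{j\in\Z}d(x-j\omega)\Bigr\}.
\]
Both functions are $\omega$-periodic, and they are stable because $d$ is subadditive. Since $d$ is lower semicontinuous and coercive, the inner extrema are attained when finite, and $u$ is upper semicontinuous. We have
\[
-1\le u\le M-1,\qquad0\le v\le M,\qquad u(0)\ge p\cdot\bar y-c(\bar y)=0=v(0).
\]
Define the $\omega$-periodic sets
\begin{align*}
E&=\{x:\ u(x+\xi)-c(\xi)<u(x)\ \text{ for all }\xi\in U\setminus\{0\}\},\\
G&=\{x:\ v(x+\eta)+\chi(\eta)>v(x)\ \text{ for all }\eta\in V\}.
\end{align*}
For every $x$, the set $\{\xi\in U:u(x+\xi)-c(\xi)\ge u(x)\}$ is compact and nonempty. If $\xi$ maximizes $u(x+\cdot)$ on it, then $x+\xi\in E$, by subadditivity of $c$. For every $x\notin G$, some $\eta$ satisfies $v(x+\eta)+\chi(\eta)\le v(x)$. Then $x+\eta\in G$, because $v\le\cH v$ and $\chi$ is strictly subadditive.

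Finally, if $x'\in G$ and $x'-j\omega=\xi-\eta$ with $\xi\in U$, $\eta\in V$, then $v(x')<v(x'+\eta)+\chi(\eta)\le c(\xi)+\chi(\eta)$. By \eqref{dformula},
\begin{equation}\label{onG}
v(x')<\chi_0+\sigma(x'-j\omega)\qquad(x'\in G,\ j\in\Z).
\end{equation}

\textbf{Step 3: separation.} We claim that for some $\eps>0$,
\begin{equation}\label{separation}
u(x)+\eps\le v(x')\qquad\text{whenever }x\in E,\ x'\in G,\ |x-x'|\le\eps .
\end{equation}
If not, there are $x_i\in E$ and $x_i'\in G$ with $|x_i-x_i'|\le1/i$ and $v(x_i')<u(x_i)+1/i$. Then $u(x_i)>-1$ and $v(x_i')<M$. Translating both points by a multiple of $\omega$, we may assume that $v(x_i')=d(x_i')$. By \eqref{dformula} and \eqref{onG}, this equals $c(x_i')$. So the points are bounded, and along a subsequence $x_i,x_i'\to x$ and
\[
u(x_i)=p\cdot y_i-d(z_i),\qquad z_i=y_i-j\omega-x_i,
\]
with $j$ fixed and $y_i\to y$ in $Y$.

By \eqref{dformula}, either $z_i=\xi$ and $d(z_i)=c(\xi)$, or $z_i=\xi-\eta$ and $d(z_i)=c(\xi)+\chi(\eta)$. In both cases $u(x_i+\xi)-c(\xi)\ge u(x_i)$, so $\xi=0$ because $x_i\in E$. After passing to a further subsequence, one of the following holds for all $i$.

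\emph{First case: $z_i=0$.} Then $x=y-j\omega$, and $c(x)\le\liminf c(x_i')\le p\cdot y$. By (a), $j=0$ and $x\in Y$. By \eqref{flat}, $x_i'-\omega\in\Sigma$ for large $i$. Hence
\[
\chi_0+\sigma(x_i'-\omega)=p\cdot x_i'\le c(x_i')=v(x_i'),
\]
which contradicts \eqref{onG}.

\emph{Second case: $d(z_i)=\chi_0+\sigma_Q(z_i)$.} By lower semicontinuity,
\[
c(x)+\chi_0+\sigma_Q(y-j\omega-x)\le p\cdot y .
\]
By (b) and \eqref{infconv}, $j=1$. Since $p\cdot x+\chi_0+p\cdot(y-\omega-x)=p\cdot y$, the inequality forces $x\in N_K(p)$ and $y-\omega-x\in N_Q(p)$. By (c), the vector $\xi=\bar y-x$ is nonzero and $c(\xi)=p\cdot\xi$. For large $i$ we have $x_i+\xi\in Y$, and so
\[
u(x_i+\xi)-c(\xi)\ge p\cdot x_i=p\cdot y_i-\chi_0-p\cdot z_i\ge u(x_i).
\]
This contradicts $x_i\in E$, and \eqref{separation} is proved.

\textbf{Step 4: the running gain.} Put
\[
g(z)=\max\Bigl\{-1,\ \sup_{x\in E}\Bigl[u(x)+\eps-\frac{M+\eps}{\eps}\,|z-x|\Bigr]\Bigr\}.
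\]
This function is bounded, Lipschitz and $\omega$-periodic. We have $g\ge u+\eps$ on $E$. By \eqref{separation} and $v\ge0$, we have $g\le v$ on $G$. With the impulses into $E$ and $G$ found in Step 2, the functions $u+\eps$ and $v$ satisfy the hypotheses of Lemma \ref{verification}, and $u(0)+\eps>v(0)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{criterion}
Let $n\ge1$, let $(U,c)$ and $(V,\ell)$ be proportional costs, and let $\chi=\chi_0+\ell$ with $\chi_0>0$. The following statements are equivalent, the data ranging over all $(b,f,\lambda)$ that satisfy $[A_{b,f}]$.
\begin{itemize}
\item[(i)] $N_Q(p)\subset N_K(p)$ for every $p\in\partial K\cap\partial Q$.
\item[(ii)] Assumption \textbf{A2} holds.
\item[(iii)] For all data, every subsolution of \eqref{qvi} lies below every supersolution.
\item[(iv)] For all data, \eqref{qvi} has exactly one bounded continuous viscosity solution.
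\item[(v)] For all data, the game has a value.
\end{itemize}
If (i) fails, then for $b=0$ and each $\lambda>0$ there is a bounded Lipschitz $f$, periodic in one direction, for which $V^-(0)<V^+(0)$. Whether or not (i) holds, the conclusions of (iii)--(v) hold for all data in which $f$ oscillates slowly.
\end{theorem}

\begin{proof}
The last statement follows from Theorem \ref{comparison} and Corollary \ref{value}, because \textbf{A3} and \textbf{A4}(b) hold. The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv)$\Rightarrow$(v) follow from Theorems \ref{comparison} and \ref{existence}.

\emph{(i)$\Rightarrow$(ii).} The infimum in \textbf{A2} is attained. So if \textbf{A2} fails, there are $L>0$, $\xi\in U\setminus\{0\}$ and $\eta\in V$ with $c(\xi)+\chi(\eta)\le d_L(\xi-\eta)$. By \eqref{infconv} and \eqref{dformula}, $d_L\le\chi_0+\sigma_S$ for the compact set $S=K\cap Q\cap\overline B_L(0)$. Hence some $p\in K\cap Q$ satisfies $p\cdot(\xi-\eta)\ge c(\xi)+\ell(\eta)$. This means that $\xi\in N_K(p)$ and $-\eta\in N_Q(p)$. In particular $p\in\partial K$. Either $\eta=0$ or $p\in\partial Q$, so (i) gives $-\eta\in N_K(p)$. Therefore
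\[
d_L(\xi-\eta)\le c(\xi-\eta)=p\cdot(\xi-\eta)=c(\xi)+\chi(\eta)-\chi_0 ,
\]
a contradiction.

\emph{(v)$\Rightarrow$(i).} Suppose that $p\in\partial K\cap\partial Q$ and $\zeta\in N_Q(p)\setminus N_K(p)$. Then some $q\in K$ satisfies $q\cdot\zeta>p\cdot\zeta>0$. Since $0\in\inte K$, we have $tp\notin K$ for $t>1$. So $p$ and $q$ are linearly independent. Let $\Pi$ be the plane they span and $P$ the orthogonal projection on it. Within $\Pi$, the point $p$ is on the boundaries of $K\cap\Pi$ and $Q\cap\Pi$, and $P\zeta$ is normal at $p$ to the second set but not to the first. Thus \eqref{normal} fails for the planar costs
\[
c'(z)=\sigma_{K\cap\Pi}(z),\qquad\chi'(z)=\chi_0+\sigma_{Q\cap\Pi}(-z)\qquad(z\in\Pi),
\]
each taken on the cone where it is finite. Proposition \ref{planar} gives functions $g,u,v$ on $\Pi$ which satisfy the hypotheses of Lemma \ref{verification} for these costs, with $u(0)>v(0)$. By \eqref{infconv} with $S'=\Pi$,
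\[
c'(z)=\min\{c(\xi):P\xi=z\},\qquad\chi'(z)=\min\{\chi(\eta):P\eta=z\}.
\]
So projection does not increase the cost of an impulse, and every planar impulse lifts to one of the same cost. Consequently $g\circ P$, $u\circ P$ and $v\circ P$ satisfy the hypotheses of Lemma \ref{verification} in $\R^n$. For $b=0$ and $f=\lambda\,g\circ P$ we conclude that $V^-(0)\le v(0)<u(0)\le V^+(0)$.
\end{proof}

Condition (i) does not involve the size of $\chi_0$. The last part of the proof shows that it always holds when $n=1$. It also holds when $K\subset Q$ or $Q\subset\inte K$. The following case shows how it can fail.

\begin{corollary}
Let $n\ge2$, $U=V=\R^n$, $c(\xi)=|\xi|$ and $\chi(\eta)=\chi_0+\theta\sum_{i=1}^n|\eta_i|$, where $\eta_1,\dots,\eta_n$ are the coordinates of $\eta$ and $\chi_0,\theta>0$. The game has a value for all data if and only if $\theta<1/\sqrt n$ or $\theta\ge1$.
\end{corollary}

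\begin{proof}
Here $K=\overline B_1(0)$ and $Q=[-\theta,\theta]^n$. We have $Q\subset\inte K$ if $\theta<1/\sqrt n$, and $K\subset Q$ if $\theta\ge1$. In the remaining case some $p\in Q$ has $|p|=1$ and $p_1=\theta<1$. The first coordinate vector then belongs to $N_Q(p)$ but not to $N_K(p)=\R_+p$.
\end{proof}

\end{document}
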